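\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\BB}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Uniform Convergence of Random Fourier Features\\ for Asymmetric Kernels without Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features (RFFs) make kernel methods scalable by replacing a kernel with a Monte Carlo average. He, He, Liu and Huang extended them to asymmetric kernels via complex measures (AsK-RFFs) and gave a uniform convergence bound. The standard proof of such a bound covers the domain by a net, treats the net points and the Lipschitz constant as separate failure events, and optimizes the radius of the net. In this paper, we prove the bound without these steps. A large error at one point persists on a ball, while the expected volume of the set of large errors is small. One application of H\"older's inequality then gives the result, under the original hypotheses and with a smaller constant in every dimension. The argument also avoids a Lipschitz estimate that the original proof uses and that is false in general.
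\end{abstract}

\section{Introduction}
Kernel methods are standard tools for classification, regression and clustering, but their cost grows at least quadratically with the number of samples. \emph{Random Fourier features} (RFFs) \citep{rahimi2007} reduce this cost by sampling frequencies from the Fourier transform of a shift-invariant kernel. For a normalized positive definite (PD) kernel, this transform is a probability measure. Symmetric indefinite kernels lead to signed measures \citep{liu2021,wang2026}. Asymmetric kernels lead to complex measures, which are the basis of the AsK-RFFs method of He et al.\ \citep{he2022}.

The main theoretical result for AsK-RFFs \citep[Proposition 6]{he2022} gives an explicit number of features that suffices for a uniform error $\epsilon$ on a compact set. Its proof adapts the net argument of Rahimi and Recht \citep{rahimi2007}, with the constants of Sutherland and Schneider \citep{sutherland2015}; see \citep[Chapter 6]{mohri2018} for a textbook account of the PD case. To our knowledge, this is the simplest existing route. Besides a pointwise tail bound and a Lipschitz estimate, it needs four steps.
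1) A covering lemma supplies a net of radius $r$.
2) A union bound controls the error on the net.
3) Markov's inequality controls the event that the Lipschitz constant is too large for this $r$.
4) The sum of the two failure probabilities is minimized over $r$.

Other analyses obtain better rates with more machinery. Sriperumbudur and Szab\'o \citep{sriperumbudur2015} combine McDiarmid's inequality, symmetrization and Dudley's entropy bound. Schellekens and Jacques \citep{schellekens2020} combine coverings with a notion of mean Lipschitz smoothness. The former authors also point out that the Lipschitz estimate of \citep{rahimi2007} treats a random point as deterministic \citep[footnote 3]{sriperumbudur2015}. The proof in \citep{he2022} inherits this step.

In this paper, we replace steps 1)--4) by one comparison of volumes and one use of H\"older's inequality. The idea that a large supremum forces large values on a set of substantial measure is classical. Salem and Zygmund \citep{salem1954} used it for random trigonometric polynomials; see also Kahane \citep[Chapter 6]{kahane1985}. There the degree gives a deterministic lower bound on the measure of that set. Here the frequencies are random and may have only two moments, so the lower bound is random and depends on the same sample as the error. Our observation is that H\"older's inequality handles this dependence and produces exactly the exponents of \citep{he2022}, with no parameter to optimize.

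Section \ref{sec:pre} collects the standard facts that we use. Section \ref{sec:methods} recalls AsK-RFFs and contains the complete proof. Section \ref{sec:comp} discusses the number of features under other moment conditions, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}
This section fixes notation and recalls three classical results. We write $\mathsf{i}=\sqrt{-1}$, and $\mathrm{vol}$ for Lebesgue measure on $\Real^d$. Norms of vectors are Euclidean. A finite complex Borel measure $\mu$ is called the Fourier transform of a shift-invariant kernel $k(\BB{x},\BB{y})=k(\BB{x}-\BB{y})$ if
\begin{equation}\label{eq:fourier}
k(\BB{\Delta})=\int_{\Real^d}e^{\mathsf{i}\BB{\omega}^\top\BB{\Delta}}\mu(\mathrm{d}\BB{\omega})\qquad\text{for all }\BB{\Delta}\in\Real^d.
\end{equation}

\begin{thm}[Uniqueness \citep{rudin1962}]\label{thm:unique}
The function $k$ in \eqref{eq:fourier} determines $\mu$.
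\end{thm}

\begin{thm}[Jordan decomposition \citep{cohn2013}]\label{thm:jordan}
A finite signed measure $\rho$ can be written in exactly one way as $\rho^+-\rho^-$ with mutually singular finite positive measures $\rho^+$ and $\rho^-$.
\end{thm}

\begin{definition}[Total masses \citep{he2022}]
The total mass of a positive measure $\rho$ is $\|\rho\|=\rho(\Real^d)$, and its normalization is $\tilde\rho=\rho/\|\rho\|$. If $\rho=0$, we let $\tilde\rho$ be the point mass at the origin. For $\mu=\mu_R+\mathsf{i}\mu_I$, we set $\|\mu\|=\|\mu_R^+\|+\|\mu_R^-\|+\|\mu_I^+\|+\|\mu_I^-\|$.
\end{definition}

\begin{thm}[Hoeffding's inequality \citep{hoeffding1963}]\label{thm:hoeffding}
Let $Z$ be the average of $M$ independent random variables with values in $[-m,m]$, where $m>0$. Then $\Pr(|Z-\E Z|\geq t)\leq2\exp\left(-Mt^2/(2m^2)\right)$ for all $t>0$.
\end{thm}

\section{Methods}\label{sec:methods}
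We first recall the approximation of \citep{he2022} and check its elementary properties. We then prove its uniform convergence.

Let $k\not\equiv0$ be a real, continuous, shift-invariant kernel, not necessarily symmetric, whose Fourier transform satisfies $\|\mu\|<\infty$. Denote $\xi_1=\|\mu_R^+\|$, $\xi_2=\|\mu_R^-\|$ and $\xi_3=\|\mu_I^+\|$. Draw $M$ i.i.d.\ triples $(\BB{\omega}_j,\BB{\zeta}_j,\BB{\nu}_j)$ with $\BB{\omega}_j\sim\tilde\mu_R^+$, $\BB{\zeta}_j\sim\tilde\mu_R^-$ and $\BB{\nu}_j\sim\tilde\mu_I^+$. The AsK-RFFs approximation is $s=\frac1M\sum_{j=1}^Mg_j$, where
\begin{equation}\label{eq:g}
g_j(\BB{\Delta})=\xi_1\cos(\BB{\omega}_j^\top\BB{\Delta})-\xi_2\cos(\BB{\zeta}_j^\top\BB{\Delta})-2\xi_3\sin(\BB{\nu}_j^\top\BB{\Delta}).
\end{equation}
The following facts are from \citep{he2022}. We include a proof for completeness.

\begin{proposition}[Representation of the kernel]\label{prop:rep}
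For every $\BB{\Delta}\in\Real^d$, we have $\E g_j(\BB{\Delta})=k(\BB{\Delta})$ and $|g_j(\BB{\Delta})|\leq\xi_1+\xi_2+2\xi_3=\|\mu\|$. Moreover, $s(\BB{0})=k(\BB{0})$.
\end{proposition}
\begin{proof}
Since $k$ is real, the measure $S\mapsto\overline{\mu(-S)}$ also satisfies \eqref{eq:fourier}. Theorem \ref{thm:unique} gives $\mu_I(-S)=-\mu_I(S)$ for all Borel sets $S$, and Theorem \ref{thm:jordan} then gives $\mu_I^-(S)=\mu_I^+(-S)$. Hence $\|\mu_I^-\|=\xi_3$, and the real part of \eqref{eq:fourier} reads
\[
k(\BB{\Delta})=\int\cos(\BB{\omega}^\top\BB{\Delta})\mu_R(\mathrm{d}\BB{\omega})-2\int\sin(\BB{\omega}^\top\BB{\Delta})\mu_I^+(\mathrm{d}\BB{\omega})=\E g_j(\BB{\Delta}).
\]
The bound on $|g_j|$ is clear from \eqref{eq:g}. Finally, $g_j(\BB{0})=\xi_1-\xi_2$ is deterministic, so it equals its mean $k(\BB{0})$.
\end{proof}

Let $\mathcal{X}\subset\Real^d$ be compact with diameter $l$, and write $\|s-k\|_\infty$ for the supremum of $|s(\BB{x}-\BB{y})-k(\BB{x}-\BB{y})|$ over $\BB{x},\BB{y}\in\mathcal{X}$. The constants of \citep{he2022} are
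\begin{gather*}
\sigma_\mu^2=\E\|\BB{\omega}_1\|^2+\E\|\BB{\zeta}_1\|^2+2\E\|\BB{\nu}_1\|^2,\qquad
\alpha_\mu^2=(\xi_1^2+\xi_2^2+2\xi_3^2)\,\sigma_\mu^2,\\
\beta_d=\left(\left(\tfrac d2\right)^{\frac{-d}{d+2}}+\left(\tfrac d2\right)^{\frac{2}{d+2}}\right)2^{\frac{6d+2}{d+2}}.
\end{gather*}
If $l=0$ or $\alpha_\mu=0$, the error is zero almost surely. Otherwise, if $\alpha_\mu=\infty$, the bounds below are vacuous. We may therefore assume $0<\alpha_\mu l<\infty$.

\begin{proposition}[Uniform convergence of AsK-RFFs]\label{prop:main}
Let $\gamma_d=2^{\frac{2}{d+2}}6^{\frac{2d}{d+2}}$. For all $M\geq1$ and $\epsilon>0$,
\begin{equation}\label{eq:tail}
\Pr\left(\|s-k\|_\infty>\epsilon\right)\leq\gamma_d\left(\frac{\alpha_\mu l}{\epsilon}\right)^{\frac{2d}{d+2}}\exp\left(-\frac{M\epsilon^2}{4(d+2)\|\mu\|^2}\right).
\end{equation}
Moreover, $\gamma_d<\beta_d$. Hence, for every $\delta>0$, we have $\|s-k\|_\infty\leq\epsilon$ with probability at least $1-\delta$ whenever
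\begin{equation}\label{eq:M}
M\geq\frac{4(d+2)\|\mu\|^2}{\epsilon^2}\left(\log\frac{\beta_d}{\delta}+\frac{2d}{d+2}\log\frac{\alpha_\mu l}{\epsilon}\right).
\end{equation}
\end{proposition}

The last assertion is \citep[Proposition 6]{he2022}.

\begin{proof}
Let $f=s-k$. It is defined on all of $\Real^d$ and is jointly continuous in $\BB{\Delta}$ and the frequencies, so all quantities below are measurable.

Firstly, $g_j$ is Lipschitz with constant $A_j=\xi_1\|\BB{\omega}_j\|+\xi_2\|\BB{\zeta}_j\|+2\xi_3\|\BB{\nu}_j\|$, and $\E A_j^2\leq\alpha_\mu^2$ by the Cauchy--Schwarz inequality. Since $k=\E g_1$, the function $f$ is Lipschitz with constant $L=\E A_1+\frac1M\sum_jA_j$. Minkowski's inequality gives $\E L^2\leq4\alpha_\mu^2$.

Secondly, let $B$ be the ball of radius $3l/2$ about the origin, and let $V$ be the fraction of its volume on which $|f|>\epsilon/2$. By Fubini's theorem, Proposition \ref{prop:rep} and Theorem \ref{thm:hoeffding},
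\begin{equation}\label{eq:EV}
\E V=\frac{1}{\mathrm{vol}(B)}\int_B\Pr\left(|f(\BB{\Delta})|>\frac\epsilon2\right)\mathrm{d}\BB{\Delta}\leq2\exp\left(-\frac{M\epsilon^2}{8\|\mu\|^2}\right).
\end{equation}

Thirdly, suppose that $\|s-k\|_\infty>\epsilon$, so that $|f(\BB{\Delta}_0)|>\epsilon$ at some point with $\|\BB{\Delta}_0\|\leq l$. As $f(\BB{0})=0$, we have $\epsilon<Ll$. The ball about $\BB{\Delta}_0$ of radius $\epsilon/(2L)<l/2$ therefore lies in $B$, and $|f|>\epsilon/2$ on it. Comparing volumes gives $V\geq(\epsilon/(3lL))^d$. Thus, for every sample,
\begin{equation}\label{eq:key}
\mathbf{1}\{\|s-k\|_\infty>\epsilon\}\leq\left(\frac{3lL}{\epsilon}\right)^dV.
\end{equation}
Raise \eqref{eq:key} to the power $\frac{2}{d+2}$ and take expectations. H\"older's inequality with exponents $\frac{d+2}{d}$ and $\frac{d+2}{2}$ yields
\[
\Pr\left(\|s-k\|_\infty>\epsilon\right)
\leq\E\left[\left(\frac{9l^2L^2}{\epsilon^2}\right)^{\frac{d}{d+2}}V^{\frac{2}{d+2}}\right]
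\leq\left(\frac{36\,l^2\alpha_\mu^2}{\epsilon^2}\right)^{\frac{d}{d+2}}(\E V)^{\frac{2}{d+2}}.
\]
Together with \eqref{eq:EV}, this is \eqref{eq:tail}.

Finally, $\gamma_d<2^{\frac{2}{d+2}}8^{\frac{2d}{d+2}}=2^{\frac{6d+2}{d+2}}<\beta_d$, because one of the two powers of $d/2$ in $\beta_d$ is at least $1$. Condition \eqref{eq:M} says exactly that the right side of \eqref{eq:tail}, with $\beta_d$ in place of $\gamma_d$, is at most $\delta$.
\end{proof}

\begin{remark}
A net is fixed before the frequencies are drawn. This is why the net argument must discard the samples with large $L$ and balance two failure probabilities. The radius $\epsilon/(2L)$ above is chosen after the draw, so neither step arises. The covering lemma is not hidden either: the only geometric fact used is that the volume of a ball of radius $r$ is proportional to $r^d$.
\end{remark}

\begin{remark}\label{rem:lip}
The proof in \citep{he2022} uses $\E L_f^2\leq\alpha_\mu^2$, where $L_f$ is the maximum of $\|\nabla f\|$ on $\mathcal{X}-\mathcal{X}$. This can fail; see Appendix \ref{app:lip}. Adding the Lipschitz constants of $s$ and $k$, as in \citep[Theorem 5]{sriperumbudur2015} and above, gives $4\alpha_\mu^2$ instead. Inserted into the computation of \citep{he2022}, this would multiply $\beta_d$ by $2^{2d/(d+2)}$. Our proof absorbs the loss: $\gamma_d<36$ for all $d$, whereas $\beta_d\to64$.
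\end{remark}

\section{Computational Aspects}\label{sec:comp}
The cost of AsK-RFFs is governed by $M$, so it is useful to know how the sufficient number of features depends on the tails of $\mu$. The second moment entered the proof only through the bound on $\E L^2$, and any moment of order at least one can take its place.

\begin{corollary}[Other spectral moments]\label{cor:q}
Let $l>0$ and $q\geq1$. In place of the condition on $\alpha_\mu$, assume that $\alpha_{\mu,q}=(\E A_1^q)^{1/q}$ is positive and finite. Then $\|s-k\|_\infty\leq\epsilon$ with probability at least $1-\delta$ whenever
\[
M\geq\frac{8\|\mu\|^2}{\epsilon^2}\left(\log2+d\log\frac{6\alpha_{\mu,q}l}{\epsilon}+\left(1+\frac dq\right)\log\frac1\delta\right).
\]
\end{corollary}
\begin{proof}
Inequalities \eqref{eq:EV} and \eqref{eq:key} are unchanged, and $(\E L^q)^{1/q}\leq2\alpha_{\mu,q}$. Raise \eqref{eq:key} to the power $\frac{q}{d+q}$ and apply H\"older's inequality with exponents $\frac{d+q}{d}$ and $\frac{d+q}{q}$. The failure probability is at most $\left((6\alpha_{\mu,q}l/\epsilon)^d\,\E V\right)^{q/(d+q)}$, which is at most $\delta$ by \eqref{eq:EV} and the condition on $M$.
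\end{proof}

The choice $q=1$ covers spectra with a finite first moment and $\sigma_\mu=\infty$. The Shift-Gaussian, Sinh-Gaussian and Cosh-Gaussian kernels of \citep{he2022} have spectral densities bounded in modulus by a multiple of a Gaussian, so every $q$ is allowed. For them, $q=d$ makes the coefficient of $\log(1/\delta)$ equal to $16\|\mu\|^2/\epsilon^2$. For PD kernels, bounds without the factor $d+2$ in this coefficient are already known \citep{sriperumbudur2015,schellekens2020}.

\section{Conclusion}\label{sec:conclusion}
In this paper, we proved the uniform convergence bound for AsK-RFFs by estimating the volume of the set on which the error is large. The proof uses no net, no union bound over points and no optimization, and it lowers the constant $\beta_d$ to $\gamma_d$. Symmetric indefinite kernels and PD kernels are the special cases $\xi_3=0$ and $\xi_2=\xi_3=0$. Like the original bound, ours carries a factor $\log(1/\epsilon)$ that chaining removes for PD kernels \citep{sriperumbudur2015}. It would be interesting to remove it by an equally short argument.

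\appendix
\section{A counterexample for Remark \ref{rem:lip}}\label{app:lip}
This example illustrates the objection of \citep[footnote 3]{sriperumbudur2015}. It is not used in any proof above.

Take $d=M=1$, $\mathcal{X}=[0,l]$ and $k(\Delta)=e^{-\Delta^2/2}$. Then $\omega$ is standard normal, $\alpha_\mu=1$, and
\[
f'(\Delta)=-\omega\sin(\omega\Delta)+\Delta e^{-\Delta^2/2}.
\]
As $l\to\infty$, $L_f$ increases to $L_\infty=\sup_{\Delta\in\Real}|f'(\Delta)|$. Letting $\Delta\to\infty$ shows that $L_\infty\geq|\omega|$. If $|\omega|\leq1/4$, then $L_\infty\geq f'(1)\geq e^{-1/2}-\omega^2>|\omega|$. Hence $\E L_\infty^2>\E\omega^2=1$. By monotone convergence, $\E L_f^2>\alpha_\mu^2$ for all sufficiently large $l$.

\begin{thebibliography}{99}

\bibitem{rahimi2007}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems 20}, 2007.

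\bibitem{liu2021}
F.~Liu, X.~Huang, Y.~Chen and J.~A.~K. Suykens. Fast learning in reproducing kernel Kre\u{\i}n spaces via signed measures. In \emph{AISTATS}, 2021. arXiv:2006.00247.

\bibitem{wang2026}
X.~Wang, N.~Langren\'e and W.~Chen. Signed random Fourier features for fast density estimation with indefinite kernels. arXiv:2608.29265, 2026.

\bibitem{he2022}
M.~He, F.~He, F.~Liu and X.~Huang. Random Fourier features for asymmetric kernels. arXiv:2209.08461, 2022.

\bibitem{sutherland2015}
D.~J. Sutherland and J.~Schneider. On the error of random Fourier features. In \emph{Uncertainty in Artificial Intelligence}, pages 862--871, 2015.

\bibitem{mohri2018}
M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}, 2nd edition. MIT Press, 2018.

\bibitem{sriperumbudur2015}
B.~K. Sriperumbudur and Z.~Szab\'o. Optimal rates for random Fourier features. In \emph{Advances in Neural Information Processing Systems 28}, pages 1144--1152, 2015. arXiv:1506.02155.

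\bibitem{schellekens2020}
V.~Schellekens and L.~Jacques. Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines. arXiv:2004.06560, 2020.

\bibitem{salem1954}
R.~Salem and A.~Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Mathematica}, 91:245--301, 1954.

\bibitem{kahane1985}
J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd edition. Cambridge University Press, 1985.

\bibitem{rudin1962}
W.~Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.

\bibitem{cohn2013}
D.~L. Cohn. \emph{Measure Theory}, 2nd edition. Birkh\"auser, 2013.

\bibitem{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\end{thebibliography}

\end{document}
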